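# Every Combination of Objective-Specification Formalisms in Reinforcement Learning, With and Without Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Objectives in reinforcement learning (RL) can be written as Markov rewards, reward machines, temporal logic formulas, and in many other ways. Subramani et al. (2024) compared 17 such formalisms by the orderings of stationary policies that they induce, and summarised the outcome in a Hasse diagram. That diagram compares formalisms two at a time, and its analogue for history-dependent policies was left open. We determine exactly which sets of formalisms arise as the set of all formalisms expressing some task. There are 37 such sets for stationary policies and 22 for history-dependent policies. This completes the history-dependent diagram, and in both settings it decides every inclusion between intersections and unions of formalisms. The classification rests on laws that no Hasse diagram can display. For example, an ordering of stationary policies that is expressible with a limit average reward, with a reward machine, and with a function of an expected discounted return is always expressible with Markov rewards. For history-dependent policies, the same conclusion holds for every regularised objective whose ordering agrees with an expected utility of trajectories.

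## 1 Introduction

Some RL tasks cannot be expressed with a discounted Markov reward (Abel et al., 2021; Skalse & Abate, 2023), and many alternatives are in use. The most complete comparison we know of is by Subramani et al. (2024). For each ordered pair among 17 formalisms, they decide whether the first can induce every ordering of stationary policies that the second can.

Two questions remain. First, pairwise comparisons do not tell us how formalisms overlap. Must a task that fits several very different formalisms be Markovian? Can one formalism be replaced by several others, choosing among them according to the task? Second, formalisms such as reward machines are designed for agents with memory. For history-dependent policies, Subramani et al. give an incomplete table and pose its completion as an open problem.

We answer both questions. The *profile* of a task is the set of formalisms that express it. Theorem 3.1 lists all profiles, for both kinds of policy. Since $X$ is at least as expressive as $Y$ exactly when every profile containing $Y$ contains $X$, the earlier diagram is a special case.

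Section 2 gives definitions, Section 3 states and explains the results, and Section 4 relates them to earlier work. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Basic definitions

An *environment* $(S,A,T,I)$ consists of finite sets of states and actions, a transition function $T:S\times A\to\Delta(S)$, and an initial distribution $I$. Every action is available in every state.

A *history* is a finite sequence $h_t=(s_0,a_0,\dots,s_t)$, and a *trajectory* $\xi$ is an infinite one. A *history-dependent policy* maps histories to $\Delta(A)$. It is *stationary* if it depends only on the last state, and it has *full support* if it always gives every action positive probability.

The *lottery* $L_\pi$ is the law of the trajectory under $\pi$. For $\gamma\in[0,1)$, the *occupancy measure* is
$$m_\gamma(\pi)[s,a,s']=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,\ a_t=a,\ s_{t+1}=s').$$

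**Definition 2.1 (Task, profile).** A *task* is an environment together with a total preorder on its policies. In the *stationary setting* the preorder is on stationary policies, and in the *history-dependent setting* it is on all policies. A formalism *expresses* a task if one of its specifications induces that preorder. The *profile* of a task is the set of formalisms that express it.

### 2.2 Formalism definitions

Table 1 recalls the formalisms of Subramani et al. For a reward function $R$, write $r_t=R(s_t,a_t,s_{t+1})$ and $G=\sum_t\gamma^tr_t$. Write $\vec G$ for the vector of returns of finitely many reward functions with a common discount.

| Formalism | Policies are ordered by |
|---|---|
| Markov Rewards (MR) | $\mathbb E_\pi G$ |
| Limit Average Reward (LAR) | $\mathbb E_\pi\liminf_N \frac1N\sum_{t<N}r_t$ |
| Linear Temporal Logic (LTL) | $\mathbb P_\pi(\xi\models\psi)$, where the atoms of $\psi$ are transitions |
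| Reward Machines (RM) | $\mathbb E_\pi\sum_t\gamma^tR(u_t,s_t,a_t,s_{t+1})$, where $u_t$ is the state of a deterministic finite automaton reading transitions |
| Regularised RL (RRL) | $\mathbb E_\pi\sum_t\gamma^t\big(r_t-F(\pi(h_t))\big)$, where $F:\Delta(A)\to\mathbb R$ |
| Inner and Outer Nonlinear Markov Rewards (INMR, ONMR) | $\mathbb E_\pi f(G)$ and $f(\mathbb E_\pi G)$ |
| Inner and Outer Multi-Objective RL (IMORL, OMORL) | $\mathbb E_\pi f(\vec G)$ and $f(\mathbb E_\pi\vec G)$ |
| Functions from Trajectories to Reals (FTR) | $\mathbb E_\pi f(\xi)$ |
| Functions from Occupancy Measures, Trajectory Lotteries and Policies to Reals (FOMR, FTLR, FPR) | $f(m_\gamma(\pi))$, $f(L_\pi)$ and $f(\pi)$ |
| Generalised OMORL (GOMORL) | a total preorder on $\mathbb E_\pi\vec G$ |
| Occupancy Measure, Trajectory Lottery and Policy Orderings (OMO, TLO, PO) | a total preorder on $m_\gamma(\pi)$, $L_\pi$ and $\pi$ |

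*Table 1: The 17 formalisms. The regularisation weight is absorbed into $F$.*

Functions inside expectations must be Borel, and all sums and expectations must converge absolutely for every policy in the setting. Under a stationary policy the running average reward converges almost surely, so our LAR agrees with the original definition.

## 3 Results

In both settings INMR and IMORL are equivalent to FTR, OMORL is equivalent to FOMR, and GOMORL is equivalent to OMO. We therefore work with 13 representatives. They satisfy the inclusions in Figure 1 (Lemma A.1).

```
PO   → FPR, TLO          FTLR → FTR, RRL, FOMR
FPR  → FTLR              FTR  → LAR, LTL, RM
TLO  → FTLR, OMO         FOMR → ONMR
OMO  → FOMR              RM, RRL, ONMR → MR
```

*Figure 1: $X\to Y$ means that $X$ expresses every task that $Y$ does. We say that $X$ is above $Y$ if a chain of arrows leads from $X$ to $Y$. In the stationary setting, FOMR is also identified with FTLR, and OMO with TLO.*

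Call a nonempty set of formalisms *consistent* if it contains everything above each of its members. Every profile is consistent. Our main theorem says which consistent sets occur.

**Theorem 3.1 (Classification).** *Let $P$ be a consistent set, and consider the condition*

- **(R)** *FPR, TLO $\in P$ implies FTLR $\in P$; and FPR, OMO $\in P$ implies FOMR $\in P$.*

*In the history-dependent setting, $P$ is a profile if and only if it satisfies (R) and*

- **(H1)** *FTR, OMO $\in P$ implies MR $\in P$;*
- **(H2)** *FTR, RRL $\in P$ implies MR $\in P$.*

*In the stationary setting, $P$ is a profile if and only if it satisfies (R) and*

- **(S1)** *LAR, ONMR, RM $\in P$ implies MR $\in P$;*
- **(S2)** *LAR, ONMR $\in P$ implies MR $\in P$ or LTL $\in P$.*

*Exactly 22 of the 82 consistent sets occur in the first setting, and exactly 37 of the 44 in the second.* Proof: A.4.

Consequently, a claim of the form "every task expressible in all of $X_1,\dots,X_k$ is expressible in one of $Y_1,\dots,Y_l$" is true exactly when it follows from the arrows and these laws by propositional logic.

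**Corollary 3.2.** *In each setting, every formalism $Y$ has a task that is expressed only by $Y$, its equivalents, and the formalisms above it. In particular, Figure 1 is the complete Hasse diagram for history-dependent policies.* Proof: A.4.

Memory changes the position of the outer multi-objective formalisms. For stationary policies, OMORL and GOMORL subsume LAR, LTL, RM, RRL and FTR. For history-dependent policies, they are incomparable with all five.

### 3.1 Positive Results

We begin with the history-dependent laws. Both use the fact that an agent with memory can randomise once between two policies.

**Proposition 3.3.** *In the history-dependent setting, a task expressible with both FTR and OMO is expressible with MR.* Proof: A.2.1.

An expected utility that depends only on the occupancy measure must depend on it affinely. This principle is known in closely related forms (see Section 4).

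**Theorem 3.4.** *In the history-dependent setting, a task expressible with both FTR and RRL is expressible with MR.* Proof: A.2.2.

The regulariser need not be convex or continuous, and the two objectives are assumed to agree only as orderings. However, both are additive across disjoint branches of the history tree. This forces one to be an affine function of the other away from the extreme values, which lets us replace the regulariser by a reward.

Both stationary laws follow from one dichotomy, which requires no ergodicity assumption.

**Theorem 3.5.** *In the stationary setting, suppose that a task is expressible with both LAR and ONMR. Then either it is expressible with MR, or it has exactly two indifference classes and is expressible with LTL.* Proof: A.2.3.

Here the average reward is a function of a discounted return. We show that this function is linear-fractional in the interior of its domain. If it is strictly monotone there, then it cannot jump at an endpoint, and the task is Markovian. If it is constant there, then it can jump at only one endpoint. The task then depends only on whether the agent ever leaves one particular set of states.

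### 3.2 Negative Results

To show that there are no further laws, we construct a task for each remaining set.

**Theorem 3.6.** *Every set described in Table 2 is the profile of a task with at most three actions.* Proof: A.3.

| Setting | Formalisms | Number of sets | Construction |
|---|---|---|---|
| Both | PO | 1 | W1 |
| Both | FPR | 1 | W1 |
| Both | OMO | 1 | W2 |
| Both | ONMR, [RRL] | 2 | W3 |
| Both | FOMR, [RRL] | 2 | W4 |
| Both | MR, [LAR], [LTL] | 4 | W5 |
| History-dependent | TLO | 1 | W6 |
| History-dependent | FTLR, [RRL] | 2 | W7 |
| History-dependent | FTR, [LAR], [LTL] | 4 | W8 |
| History-dependent | RM, [LAR], [LTL] | 4 | W9 |
| Stationary | FTR, ONMR, [LTL], [RM], [RRL] | 8 | W10 |
| Stationary | LAR, LTL, ONMR, [RRL] | 2 | W11 |
| Stationary | FTR, [LAR], [LTL], [RM], [RRL] | 16 | W12 |

*Table 2: All profiles. From a row, take the unbracketed formalisms, any subset of the bracketed ones, and everything above those taken.*

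For example, there is a stationary task that LAR, LTL, RM and RRL all express, but MR and ONMR do not. Apart from MR itself, {LAR, RM, ONMR} is the only minimal collection of formalisms whose common stationary tasks are all Markovian.

## 4 Discussion and Related Work

The framework, the equivalences and the inclusions in Figure 1 come from Subramani et al. (2024). They also note that their negative results persist with memory, and that OMO then fails to express RM. We reuse several of their separating ideas: lexicographic orders, unvisited states, the continuity of reward machines, the linearity of FTR in a single choice, and the two-valuedness of LTL. Construction W11 is one of their examples. Our contributions are Theorems 3.4 and 3.5, the constructions that control all the formalisms simultaneously, and the resulting classification.

Other work gives conditions under which an objective must be Markovian. Bowling et al. (2023) add a temporal axiom to the von Neumann–Morgenstern axioms, and allow transition-dependent discounting. Skalse & Abate (2023) show that a multi-objective task reduces to a single reward only if it reduces to a linear weighting. Colaço Carr et al. (2024) characterise expected reward through the von Neumann–Morgenstern axioms and dependence on feature frequencies. Proposition 3.3 is a version of that last principle, and we claim no novelty for its idea.

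Pitis (2026) discusses the conflict between the entropy bonus and the independence axiom. Theorem 3.4 shows that, with memory, every regularised objective that is not already Markovian conflicts with expected utility. Mutti et al. (2022) show that convex objectives behave differently when they are evaluated on finitely many trajectories rather than on the occupancy measure.

Alur et al. (2022) and Le et al. (2024) study translations from temporal logic to rewards that preserve optimal policies. Our notion of expressivity concerns the entire ordering in a given environment.

### 4.1 Limitations and Future Work

Our classification concerns the definitions in Table 1. Several constructions use $\gamma=0$, or use the fact that the regulariser is the same in every state. Both are features of the original definitions, and changing them may change which profiles occur.

With memory, running averages need not converge, so LAR requires a convention. We put the lower limit inside the expectation, which preserves the arrow FTR → LAR. That arrow fails if the lower limit is placed outside. Two deterministic policies can have running averages that oscillate between 0 and 1 and sum to 1. Each then has value 0, while their even mixture has value 1/2.

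We do not study the size of specifications or the cost of optimising them.

## 5 Conclusion

We have determined which combinations of 17 formalisms can express a task, for stationary and for history-dependent policies. In each setting, the Hasse diagram and three further laws account for every inclusion between intersections and unions of these formalisms.

## Reproducibility Statement

The paper contains no experiments. The assumptions are listed in Section 2, and the proofs are in Appendix A.

## A Appendix: Theorems and Proofs

### A.1 Basic Results of Expressivity

**Lemma A.1 (after Subramani et al., 2024).** *The equivalences and arrows at the start of Section 3 hold.*

*Proof.* MR is a special case of RM, RRL and ONMR. LAR, LTL, RM and IMORL are special cases of FTR. INMR is a special case of IMORL, and ONMR of OMORL.

To recover FTR from INMR, give the $n$ transitions the rewards $0,\dots,n-1$ and take $\gamma=1/(n+1)$. Then $G$ is a continuous injection on the compact space of trajectories. So $f\circ G^{-1}$, extended by zero, is a Borel wrapper.

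Expected returns are linear in $m_\gamma$, and indicator rewards recover its coordinates. This gives the equivalences for OMORL and GOMORL.

The lottery determines $m_\gamma(\pi)$, $\mathbb E_\pi f$, and $\pi(h)$ at every history of positive probability. This gives the arrows leaving FTLR. The remaining arrows are immediate from the definitions.

Finally, for a stationary policy and $\gamma>0$, the occupancy measure determines $\pi(s)$ at every visited state. It therefore determines the lottery. ∎

**Lemma A.2.** *Every profile satisfies (R).*

*Proof.* Let a real function represent the ordering. If the ordering is TLO, then the function agrees on policies with the same lottery, so it is a function of the lottery. The same argument applies to occupancy measures. ∎

**Lemma A.3.** *RM values, and hence MR values, are continuous on stationary policies. The expectation of any function of the first two transitions is an RM value.*

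*Proof.* An RM value is a uniformly convergent series of polynomials in the policy. For the second claim, take $\gamma=1/2$ and store the first transition. Pay twice the function on the second transition, and pay nothing otherwise. ∎

**Lemma A.4 (Mixtures; cf. Kuhn, 1953).** *For history-dependent policies $\pi,\pi'$ and $\lambda\in(0,1)$, some policy has lottery $\lambda L_\pi+(1-\lambda)L_{\pi'}$. It can be chosen with full support if $\pi'$ has full support.*

*Proof.* At $h$, average $\pi(h)$ and $\pi'(h)$ with weights proportional to $\lambda\mathbb P_\pi(h)$ and $(1-\lambda)\mathbb P_{\pi'}(h)$. If both weights vanish, act uniformly. Induction on the length of $h$ gives the required probabilities. If $\pi'$ has full support, its weight vanishes only when both weights do. ∎

### A.2 New Results of Expressivity

#### A.2.1 Proof of Proposition 3.3

Let $U(\pi)=\mathbb E_\pi f$ represent an ordering that depends only on $m_\gamma$. Then $U=u\circ m_\gamma$ for some function $u$. Both $U$ and $m_\gamma$ respect mixtures. By Lemma A.4, the range of $m_\gamma$ is convex and $u$ preserves convex combinations on it. Hence $u(m)=R\cdot m+\text{const}$ for some vector $R$, and $(R,\gamma)$ expresses the task. ∎

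#### A.2.2 Proof of Theorem 3.4

Let an RRL value $J$ and an FTR value $U=\mathbb E f$ induce the same ordering. We may assume that they are non-constant, so $|A|\ge2$. If the discount of $J$ is zero, then $J$ depends only on $m_0$, and Proposition 3.3 applies. So assume $\gamma>0$.

For a reachable state $s$, let $V_s(\sigma)$ be the regularised value of running the policy $\sigma$ from $s$. If we vary only the first action distribution $x$, then $V_s$ equals $-F(x)$ plus an affine function of $x$. So if some $V_s$ is constant, then $F$ is affine and can be absorbed into the reward. We may therefore assume that no $V_s$ is constant.

The range $W$ of $U$ is an interval by Lemma A.4. We have $J=\varphi\circ U$ for a strictly increasing function $\varphi$ on $W$. Write $W^\circ$ for the interior of $W$.

**Step 1: $\varphi$ is affine on $W^\circ$.** Choose two distinct possible histories $h,h'$, each consisting of one transition. As the continuation after $h$ varies, $\mathbb E[f\mid h]$ ranges over an interval. This interval is non-degenerate, because changing the continuation can change $J$, and hence $U$. The same holds for $h'$. Let $\pi_0$ reach both histories with positive probability, with both conditional expectations interior to their intervals.

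Fix $u\in W^\circ$. Mixing $\pi_0$, with small positive weight, with a suitable policy gives a policy $\pi$ with $U(\pi)=u$. Its two conditional expectations are still interior.

Changing the continuation after $h$ can therefore shift $U$ by any sufficiently small real $x$. Changing it after $h'$ can shift $U$ by any sufficiently small real $y$. The changes concern disjoint subtrees, so their effects add, both in $U$ and in $J$. Thus
$$\varphi(u+x+y)-\varphi(u)=\big[\varphi(u+x)-\varphi(u)\big]+\big[\varphi(u+y)-\varphi(u)\big].$$
A monotone function that is additive near zero is linear near zero. So $\varphi$ is locally affine on $W^\circ$, and hence $\varphi(u)=\beta u+\beta'$ throughout $W^\circ$, with $\beta>0$.

**Step 2: $F$ is affine on the relative interior of $\Delta(A)$.** Take $\pi$ with $U(\pi)\in W^\circ$ and a state $s$ with $I(s)>0$. Let $\pi_x$ play $x$ at the initial history $(s)$, and otherwise agree with $\pi$.

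The function $x\mapsto U(\pi_x)$ is affine, takes values in $W$, and takes some value in $W^\circ$. It therefore lies in $W^\circ$ for every interior $x$. By Step 1, $J(\pi_x)$ is affine for these $x$. Since $J(\pi_x)+I(s)F(x)$ is also affine, $F$ agrees on the interior with an affine function $\ell$.

**Step 3: the Markov reward.** Replace $F$ by $\ell$. This gives an MR value $J'$ that equals $J$ on full-support policies.

Choose a full-support policy $\pi_1$ with $U(\pi_1)\in W^\circ$, by mixing the policy of Step 2 with the uniform policy. For any policy $\pi$, its even mixture with $\pi_1$ has full support and has $U$-value in $W^\circ$. So $J'=\beta U+\beta'$ holds both at $\pi_1$ and at this mixture. Both sides respect mixtures, so the identity also holds at $\pi$. Hence $J'$ induces the ordering. ∎

#### A.2.3 Proof of Theorem 3.5

All policies in this proof are stationary. Neither objective depends on unreachable states, so we delete them.

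Let $g$ be the LAR value, and let $J$ be the expected discounted return inside the ONMR specification. We may assume that $g$ is non-constant. Policies with equal $J$ are indifferent, so
$$g=f\circ J$$
for a bounded function $f$ on the range $[J_-,J_+]$ of $J$, where $J_-<J_+$.

**Extreme policies.** Let $\Phi_\pm=\{\pi:J(\pi)=J_\pm\}$. We use the performance difference identity (Kakade & Langford, 2002):
$$J(\pi')-J(\pi)=\sum_s d_{\pi'}(s)\sum_a\pi'(a|s)\big(Q^\pi(s,a)-V^\pi(s)\big).\tag{1}$$
Here $d_{\pi'}(s)=\sum_t\gamma^t\mathbb P_{\pi'}(s_t=s)$, and $Q^\pi,V^\pi$ are the usual discounted value functions.

Apply (1) with $\pi$ optimal from every state. It gives nonempty action sets $O_+(s)$ such that a policy lies in $\Phi_+$ exactly when it uses only actions of $O_+(s)$ at each state $s$ it visits. These are the optimal actions, except that for $\gamma=0$ we take $O_+(s)=A$ whenever $I(s)=0$. There are similar sets $O_-(s)$ for $\Phi_-$.

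Write $\pi\sqsubseteq\pi'$ if the support of $\pi(s)$ is contained in that of $\pi'(s)$ for every $s$. Then:

- **(D)** The sets $\Phi_+$ and $\Phi_-$ are disjoint and downward closed under $\sqsubseteq$. Hence, if two policies in their union have intersecting supports at every state, they lie in the same set.

In particular, no full-support policy is extreme. The full-support policies form a connected dense set, so $J$ maps them onto $(J_-,J_+)$.

**End components.** We use the following standard notions (Baier & Katoen, 2008, Section 10.6). For $D\subseteq S$ and $s\in D$, let $A_D(s)$ be the set of actions that surely stay in $D$. A nonempty set $D$ is an *end component* if these action sets are nonempty and make $D$ strongly connected. The maximal end components (MECs) are disjoint, and each recurrent class of each policy lies in one of them.

Call a MEC *closed* if no action can leave it. The closed MECs are the recurrent classes of every full-support policy. Let $S_{\rm tr}$ be the set of states outside them.

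An invariant state-action distribution $\mu$ *induces* the policy $\pi(a|s)\propto\mu(s,a)$, and it is invariant under that policy.

**Step 1: $f$ is linear-fractional on $(J_-,J_+)$.** Here linear-fractional means a ratio of affine functions, possibly constant.

Take a full-support policy $\pi$. It is not optimal, so by (1) there are $s$ and $a$ such that moving $\pi(s)$ towards $a$ increases $J$. Vary $x=\pi(s)$ along this line, keeping full support, and split trajectories into excursions from $s$. Each of $J$ and $g$ then has the form $c_0+c_1\,n(x)/e(x)$, with constants $c_0,c_1$ and affine functions $n,e$:

- For $J$, the function $n$ is the expected discounted reward of an excursion, and $e=1-\mathbb E\gamma^{\text{return time}}$.
- For $g$ with $s\in S_{\rm tr}$, the function $e$ is the probability of never returning, and $n$ is the expectation of the limit average times the indicator of that event.
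- For $g$ with $s$ in a closed MEC, $n$ and $e$ are the expected reward and the expected length of an excursion.

Along the line $J$ is non-constant, so it has a linear-fractional inverse. Thus $f$ is linear-fractional near $J(\pi)$. Rational functions that agree on an interval coincide, so a single formula holds on all of $(J_-,J_+)$. In particular, $f$ is either strictly monotone or constant there.

**Step 2: if $f$ is strictly monotone on $(J_-,J_+)$, then the task is MR.** It suffices to show that $f$ is continuous at both endpoints, since $J$ or $-J$ then induces the ordering. By symmetry we treat only $J_+$. Choose $\pi^*\in\Phi_+$ with maximal support.

*(a) Every recurrent class of $\pi^*$ lies in a closed MEC.* Suppose instead that $C\subseteq S_{\rm tr}$ is a recurrent class, with invariant state-action distribution $\mu$.

Take any full-support policy $\pi$. For $s\in S_{\rm tr}$, let $y(s,a)$ be its expected total number of uses of $(s,a)$. These numbers are positive and finite, and they satisfy
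$$\sum_a y(s',a)=I(s')+\sum_{s\in S_{\rm tr},\,a}y(s,a)T(s'|s,a)\qquad(s'\in S_{\rm tr}).$$
For every $k>0$, the vector $y+k\mu$ satisfies the same equations. Let $\pi_k$ be proportional to $y+k\mu$ at each state of $S_{\rm tr}$, and equal to $\pi$ elsewhere. For a fixed full-support policy these equations have a unique solution, so $y+k\mu$ is the vector of expected counts of $\pi_k$.

Since $\mu$ sends no flow out of $C$, the policies $\pi_k$ and $\pi$ enter each closed MEC with the same probability. Thus $g(\pi_k)=g(\pi)$, and strict monotonicity gives $J(\pi_k)=J(\pi)$.

Letting $k\to\infty$ shows that $J(\pi)$ is unchanged if we replace $\pi$ by $\pi^*$ on $C$. By continuity this holds for all policies $\pi$, so $J$ does not depend on the policy on $C$. By maximality, $\pi^*$ has full support on $C$. But then $C$ is a closed MEC, which is a contradiction.

*(b) Approximation.* For each closed MEC $B$, let $\mu_B$ be the expected limiting state-action frequencies of $\pi^*$, conditional on entering $B$. If $\pi^*$ never enters $B$, use any invariant distribution of $\pi^*$ on $B$.

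Let $\sigma_\varepsilon(s)=(1-\varepsilon)\pi^*(s)+\varepsilon\cdot\text{uniform}$, and let $\nu_{B,\varepsilon}$ be its invariant distribution on $B$. Define $\pi_\varepsilon$ to equal $\sigma_\varepsilon$ on $S_{\rm tr}$, and to be induced by $(1-\varepsilon)\mu_B+\varepsilon\nu_{B,\varepsilon}$ on each $B$.

This policy has full support. At each state it is a convex combination of $\pi^*$ and $\sigma_\varepsilon$, so $\pi_\varepsilon\to\pi^*$ as $\varepsilon\to0$. Its invariant distribution on $B$ tends to $\mu_B$. Its probability of entering $B$ tends to that of $\pi^*$, because $S_{\rm tr}$ is transient under $\pi^*$ by (a). Therefore
$$f(J(\pi_\varepsilon))=g(\pi_\varepsilon)\longrightarrow g(\pi^*)=f(J_+).$$
Since $J(\pi_\varepsilon)\to J_+$ from below and $f$ is monotone in the interior, $f$ is continuous at $J_+$.

**Step 3: if $f$ equals a constant $\kappa$ on $(J_-,J_+)$, then the task has two classes and is LTL.** In this case $g$ takes at most three values. For a MEC $D$, let $\sigma_D$ be uniform on $A_D(s)$ for $s\in D$, and uniform on $A$ elsewhere. Say that a trajectory *ends in* $D$ if it eventually stays in $D$ forever.

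*(a) All recurrent classes inside $D$, over all policies, have the same average reward $g_D$.* Let $\mu$ be the invariant distribution of such a class, and let $\nu$ be that of $\sigma_D$ on $D$. For $\lambda\in[0,1)$, use the policy induced by $(1-\lambda)\nu+\lambda\mu$ on $D$, and act uniformly elsewhere.

This policy reaches $D$ with a positive probability that does not depend on $\lambda$. Its $g$-value is affine in $\lambda$ and takes finitely many values, so it is constant. Hence $\mu$ and $\nu$ have the same average reward.

*(b) There are constants $\delta_D$, equal to zero for closed $D$, such that every policy satisfies*
$$g(\pi)=\kappa+\sum_D\delta_D\,\mathbb P_\pi(\text{end in }D).\tag{2}$$
Let $w(s)$ be the limit average reward of the uniform policy started from $s$. Put
$$\eta(s,a)=\sum_{s'}T(s'|s,a)w(s')-w(s).$$
Then $\eta(s,\cdot)$ averages to zero over $A$, and it vanishes on closed MECs.

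For $s\in S_{\rm tr}$, modify the uniform policy only at $s$, moving halfway towards the action $a$. The resulting policy $\pi$ has full support. Telescoping gives
$$0=g(\pi)-\kappa=\lim_t\mathbb E_\pi w(s_t)-\mathbb E\,w(s_0)=\tfrac12\,\eta(s,a)\,\mathbb E_\pi[\text{number of visits to }s].$$
So $\eta=0$ everywhere, and $w(s_t)$ is a bounded martingale under every policy.

By the maximum principle, $w$ has a constant value $w_D$ on each MEC $D$. Hence $\kappa=\sum_Dw_D\,\mathbb P_\pi(\text{end in }D)$ for every $\pi$. Together with (a), this gives (2) with $\delta_D=g_D-w_D$. Call $D$ *active* if $\delta_D\ne0$.

*(c) The function $g$ takes exactly two values.* Suppose that $g(\pi)\neq\kappa$. By (2), $\pi$ has a recurrent class $C$ inside an active MEC $D$. Let $\tau$ equal $\pi$ on $C$, and be uniform elsewhere.

The policy $\tau$ reaches $C$ with positive probability, and its other recurrent classes are closed MECs. So $g(\tau)\ne\kappa$. Similarly,
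$$g(\sigma_D)=\kappa+\delta_D\,\mathbb P_{\sigma_D}(\text{reach }D)\neq\kappa\qquad\text{for every active }D.\tag{3}$$
All these policies therefore lie in $\Phi_+\cup\Phi_-$. The pairs $(\pi,\tau)$, $(\tau,\sigma_D)$ and $(\sigma_D,\sigma_{D'})$, for $D'$ active, have intersecting supports at every state.

By (D), the set $\{g\ne\kappa\}$ lies in just one of $\Phi_\pm$, which we call $\Phi$. Since $g$ is constant on $\Phi$, we obtain $g=\kappa+\delta\mathbf 1_\Phi$ for some $\delta\ne0$. By (3), every active $\delta_D$ has the sign of $\delta$. So (2) gives
$$\pi\notin\Phi\quad\Longrightarrow\quad\mathbb P_\pi(\text{end in }D)=0\ \text{ for every active }D.\tag{4}$$

*(d) The formula.* Let $O(s)$ be the action sets that describe $\Phi$. The policy that is uniform on each $O(s)$ lies in $\Phi$, so it has a recurrent class $C$ inside an active MEC $D$. Fix this $D$.

The policy $\sigma_D$ lies in $\Phi$ and visits every state of $D$. So $A_D(s)\subseteq O(s)$ on $D$. Thus $C$ is closed under the actions $A_D(s)$, which forces $C=D$. It follows that every action of $O(s)$ stays in $D$ when $s\in D$.

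Let $\psi$ be the LTL formula "eventually, a transition from $D$ to $S\setminus D$ occurs". We have just shown that $\mathbb P_\pi(\psi)=0$ for $\pi\in\Phi$.

Now let $\pi\notin\Phi$. By (4), $\mathbb P_\pi(\psi)=\mathbb P_\pi(\text{reach }D)$. Let $\pi'$ equal $\sigma_D$ on $D$ and $\pi$ elsewhere. Then $\pi'\sqsubseteq\sigma_D$, so $\pi'\in\Phi$. The policy $\pi'$ follows $\pi$ until it reaches $D$, and then stays there. By (4), it almost surely ends in no other active MEC. Applying (2) to $\pi'$ gives
$$\delta=\delta_D\,\mathbb P_\pi(\text{reach }D).$$

So $\mathbb P_\pi(\psi)$ equals $0$ on $\Phi$, and equals the positive constant $\delta/\delta_D$ off $\Phi$. One of $\psi$ and $\neg\psi$ therefore expresses the task. ∎

### A.3 New Results of Non-Expressivity

This section proves Theorem 3.6. We first show how to remove RRL from a profile.

**Lemma A.5.** *In either setting, if $P$ is a profile and MR $\notin P$, then $P\setminus\{\mathrm{RRL}\}$ is the profile of a task with the same actions.*

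*Proof.* Add a new absorbing state $o$ with initial probability $1/2$, and halve the other initial probabilities. Order policies by their restrictions to the old environment.

This preserves membership of every formalism other than RRL. To pass from a new specification to an old one, fix an action at $o$. Lotteries and occupancy measures are then half the old ones plus a fixed term. To pass the other way, give $o$ zero reward and zero utility, require in an LTL formula that the trajectory does not start at $o$, and rescale the arguments of outer functions and preorders. For FPR and PO, compose with the restriction map.

Now suppose that RRL expresses the new task. Always playing $x$ at $o$ contributes
$$\frac{\sum_a x_aR(o,a,o)-F(x)}{2(1-\gamma)}$$
to the value. This must be independent of $x$, so $F$ is affine. The task is then MR, which is a contradiction. ∎

So in the rows of Table 2 containing [RRL], it suffices to construct the profiles that include RRL.

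**Building blocks.** Let $E_0$ have an initial state $s$ and two actions $a,b$, both leading to an absorbing state. Let $E_1$ have a single state and two actions $a,b$. In both, $p$ denotes the probability that the first action is $a$.

To *double* an environment, take two disjoint copies with initial weight $1/2$ each. The doubled value is the average of the two values. In doubled $E_0$, the two initial action probabilities are $p$ and $q$.

An *exit task* has actions $a,b,c$, an initial state $s$, and parameters $\theta=(\theta_a,\theta_b,\theta_c)$ and $\lambda\in[0,1)$, with $\theta_b=\theta_c<1$. Action $i$ stays at $s$ with probability $\theta_i$, and otherwise exits to an absorbing state $z_i$. In the *split* version the three states $z_i$ are distinct, and in the *merged* version they coincide. Policies are ordered by
$$K(\pi)=\mathbb P_\pi(\text{exit by }b)+\lambda\,\mathbb P_\pi(\text{exit by }c).$$

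In non-expressibility arguments, we restrict to policies that play one fixed action after leaving $s$. Exit tasks, including the doubled and delayed ones below, have two properties.

- **(E1)** They are FTR. They are also LTL when $\lambda=0$, by the formula "eventually exit by $b$".
- **(E2)** They are LAR exactly when split. In the split version, pay $1$ in $z_b$ and $\lambda$ in $z_c$. In the merged version, choosing $b$ and choosing $c$ give the same limit average but different values of $K$.

We also use the fact that the lexicographic order on $[0,1]^2$ has no real-valued representation (Debreu, 1954).

*Proof of Theorem 3.6, by construction.* In each case, the memberships that we do not mention follow from Figure 1.

#### Both settings

**W1.** Add two unreachable absorbing states to $E_0$. Consider the two probabilities of playing $a$ when started in these states. Ordering by the first probability is FPR but not TLO. Ordering lexicographically by both is neither FPR nor TLO.

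**W2.** In doubled $E_0$, order $(p,q)$ lexicographically. This is OMO with $\gamma=0$, and it is not FPR.

**W3.** In $E_0$, use the value $p(1-p)$. This is RRL and ONMR with $\gamma=0$. It is not FTR, because FTR values are affine in $p$.

**W4.** Double W3. The result is RRL and FOMR with $\gamma=0$, and its optimal policies are exactly those with $p=q=1/2$. FTR values and expected discounted returns are affine in $(p,q)$. Each therefore takes its value at $(1/2,1/2)$ at some other point too. So the task is neither FTR nor ONMR.

**W5.** Take the four exit tasks with $\theta=(0,0,0)$ and $\lambda\in\{0,1/2\}$, split or merged. All are MR, by rewarding the exit. For $\lambda=1/2$, the three initial actions give three strictly ranked policies, each generating a single trajectory. LTL can give such policies only the values $0$ and $1$, so it cannot express the task. With (E1) and (E2), we obtain all four profiles.

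#### History-dependent setting

In $E_1$, let $\pi_{\rm u}$ be the uniform policy. Let $\pi_{\rm r}$ choose its first action uniformly and then repeat it forever. These two policies have the same occupancy measure for every discount.

**W6.** In $E_1$, order policies lexicographically by the pair $\big(\mathbb P(a_0=a),\,\mathbb P(a_1=a_0)\big)$. This is TLO. The pair ranges over $[0,1]^2$, so the task is not FPR. It separates $\pi_{\rm u}$ from $\pi_{\rm r}$, so it is not OMO.

**W7.** In $E_1$, use RRL with $R=0$, $F(x)=-x_ax_b$ and $\gamma=1/2$. The values of $\pi_{\rm u}$ and $\pi_{\rm r}$ are $1/2$ and $1/4$. So the task is not OMO, and hence not MR. By Theorem 3.4 it is not FTR.

**W8.** Take the four exit tasks with $\theta=(1,0,0)$ and $\lambda\in\{0,1/2\}$. Membership of LAR and LTL is decided as in W5.

For $p<1$, the stationary policy $(p,1-p,0)$ has value $1$, and $(p,0,1-p)$ has value $\lambda$. An RM value expressing the task would be constant on each of these two segments, with different constants. The segments have a common limit point, which contradicts Lemma A.3. So the task is neither RM nor MR. Proposition 3.3 and Theorem 3.4 then exclude OMO and RRL.

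**W9.** Add to each task of W5 a delay state $d$, from which every action leads to $s$. Start uniformly on $\{s,d\}$. The task is RM by Lemma A.3.

Fix the action at $d$. Let $\pi_{ij}$ play $i$ at $s$ if it started at $s$, and play $j$ at $s$ if it started at $d$. For $\lambda=1/2$, varying $i$ gives three different values of $K$, but at most two LTL values. So membership of LAR and LTL is again as in W5.

An MR value has the form
$$J(\pi_{ij})=\text{const}+\tfrac12\big(Q(i)+\gamma Q(j)\big).$$
Indifference between $\pi_{ab}$ and $\pi_{ba}$ forces $Q(a)=Q(b)$. This contradicts the strict preference for $\pi_{bb}$ over $\pi_{aa}$. So the task is not MR. As in W8, it is neither OMO nor RRL.

#### Stationary setting

**W10.** In $E_1$, use the following four values.

| Value | LTL | RM |
|---|---|---|
| $p(1-p)$ | yes | yes |
| $\mathbf 1[p=1]$ | yes | no |
| $(p-\frac13)^2$ | no | yes |
| $(p-\frac13)^2-\mathbf 1[p=1]$ | no | no |

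The first two values are the probabilities of "$a$, and next $b$" and "always $a$". A quadratic in $p$ is the expectation of a function of the first two actions. So the first and third values are RM, and all four are FTR. All four are RRL and ONMR with $\gamma=0$. None is MR or LAR, since those values are affine in $p$.

By Lemma A.3, an RM value has a compact interval as its range. This excludes the second ordering, which has two classes, and the fourth, which has no best policy.

The policy $p=0$ generates a single trajectory, so under LTL it is either best or worst. In the last two orderings it is neither.

**W11.** Let $a$ loop at the initial state, and let $b$ lead to an absorbing state. Use the value $\mathbf 1[p=1]$. This is LAR, by rewarding the loop, and LTL, by the formula "always take the loop". It is RRL and ONMR with $\gamma=0$. It has two classes, so it is not RM.

**W12.** We use doubled exit tasks, with $\theta=(\frac12,\frac13,\frac13)$ or $\theta=(1,0,0)$. In a single copy with $x=\pi(s)$, the respective values are
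$$K(x)=\frac{x_b+\lambda x_c}{1-x_a/4}\qquad\text{and}\qquad K(x)=\frac{x_b+\lambda x_c}{1-x_a},$$
where the second is read as $0$ when $x_a=1$. We take $\lambda\in[0,1/10)$. Every doubled task is RRL, with $R=0$, $F=-K$ and $\gamma=0$. We show that LAR, RM and LTL can be controlled independently, and that ONMR always fails.

*LAR is controlled by splitting or merging.* This is (E2).

*RM is controlled by $\theta$.* For the first choice of $\theta$, take $\gamma=1/2$. Let the machine be active as long as all earlier transitions have been $a$-loops at a copy of $s$. While active, it pays $1$ for $b$ and $\lambda$ for $c$, and otherwise it pays nothing. Its value in one copy is
$$\sum_{t\ge0}2^{-t}(x_a/2)^t(x_b+\lambda x_c)=K(x).$$
So the task is RM. For the second choice of $\theta$, fix the policy in one copy and apply the continuity argument of W8 to the other. The task is not RM.

*LTL is controlled by $\lambda$.* For $\lambda=0$, use (E1). In general, the policy that plays $a$ in the first copy and $b$ in the second has value $\frac12$. The policy that plays $c$ in the first copy and $(0,q,1-q)$ in the second has value $\frac12\big(2\lambda+(1-\lambda)q\big)$. They are indifferent exactly when
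$$q=\frac{1-2\lambda}{1-\lambda}.$$
So different values of $\lambda$ give different orderings in the same environment. There are only countably many LTL formulas. Hence, for each of the four environments, some $\lambda\in(0,1/10)$ gives a task that is not LTL.

*None of these tasks is ONMR.* Play $x=(p,\frac12,\frac12-p)$ in the first copy and $(0,q,1-q)$ in the second, where $0<p<\frac12$ and $0<q<1$. Twice the value is $k(p)+\lambda+(1-\lambda)q$, where
$$k(p)=\frac{\frac12+\lambda(\frac12-p)}{1-p/p_*}.$$
Here $p_*=4$ for the first choice of $\theta$, and $p_*=1$ for the second. In both cases $p_*$ solves $\theta\cdot x=1$. Since $\lambda<1/10$, the numerator is nonzero at $p_*$, so $k$ has a pole there.

On these policies, an expected discounted return has the form $j(p)+\beta q$, where $j$ is an affine function divided by $1-\gamma\,\theta\cdot x$. At $p_*$ this denominator equals $1-\gamma\neq0$, so $j$ has no pole there.

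Suppose that the ordering depends only on this return. Then $\beta\ne0$, because the ordering is strict in $q$. Following the level curve of the return through $(p,q)=(\frac14,\frac12)$ shows that
$$k(p)-(1-\lambda)\,j(p)/\beta$$
is constant near $p=\frac14$. It is therefore constant as a rational function, which contradicts the pole at $p_*$.

These choices give the eight profiles in the last row of Table 2 that contain RRL. Lemma A.5 supplies all remaining profiles in the table. ∎

### A.4 Proof of the Classification

*Proof of Theorem 3.1.* Lemma A.2 gives (R). Proposition 3.3 and Theorem 3.4 give (H1) and (H2). Theorem 3.5 gives (S2). It also gives (S1), because a continuous RM value on the connected set of stationary policies cannot take exactly two values.

For the converse, we enumerate the consistent sets that obey the laws. In the history-dependent setting there are three cases.

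- **Without FTLR.** There are 6 consistent sets. Condition (R) leaves the 4 generated by PO, FPR, TLO and OMO respectively.
- **With FTLR but not MR.** We choose an initial segment of the chain OMO, FOMR, ONMR (4 ways), and whether to include RRL (2 ways). We then either omit FTR, or include it with any subset of {LAR, LTL, RM} (9 ways). Of these 72 sets, (R) leaves 6 without FTR, and (H1) and (H2) leave 8 with FTR.
- **With MR.** Only LAR and LTL are optional, which gives 4 sets.

The stationary setting has the same three cases.

- **Without FTLR.** Condition (R) leaves 3 of the 4 consistent sets.
- **With FTLR but not MR.** There are 4 sets without FTR, according to the membership of RRL and ONMR. There are 32 sets with FTR, one for each subset of {LAR, LTL, RM, RRL, ONMR}. Eight of these contain both LAR and ONMR. Of those eight, (S1) and (S2) leave the 2 that contain LTL and omit RM.
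- **With MR.** There are again 4 sets.

The totals are $4+6+8+4=22$ out of 82, and $3+4+26+4=37$ out of 44. The surviving sets are exactly those in Table 2, and each is a profile by Theorem 3.6. ∎

*Proof of Corollary 3.2.* The set consisting of $Y$ and everything above it satisfies the laws of the relevant setting. By Theorem 3.1, it is the profile of a task. That task separates $Y$ from every formalism that is neither equivalent to $Y$ nor above it. ∎
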